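# Doob's theorem for independent observations and for linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a local criterion for Doob's consistency theorem to hold with independent, non-identically distributed observations. The criterion is also necessary when the possible laws of each observation are mutually absolutely continuous. We apply it to linear regression with a fixed design and a completely unknown error law. There Doob's theorem holds for all priors if and only if the smallest eigenvalue of the centered Gram matrix diverges. This sharpens a theorem of Choi and Ramamoorthi, extends it to several covariates and removes its assumptions on the errors. For an arbitrary design and a large class of regular and nonregular errors, a given prior is consistent almost everywhere if and only if it is carried by a pairwise orthogonal family. An example shows that this equivalence can fail for a continuous, symmetric, unimodal error density.

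## Contents

1. Introduction
2. Preliminaries
3. A criterion for Doob's theorem
4. Linear regression
5. Flat priors and formal posteriors
6. Example

## 1. Introduction

Suppose that, given a parameter $\theta$, the observations $Y_1,Y_2,\ldots$ are independent with joint law $P_\theta$. The posterior arising from a prior $\Pi$ is consistent at $\theta$ if it converges weakly to the point mass at $\theta$ with $P_\theta$ probability one. For identifiable i.i.d. models, Doob [3] proved that this happens at $\Pi$-almost every $\theta$, whatever $\Pi$ may be. We ask when his conclusion survives without identical distributions.

Choi and Ramamoorthi [2, Section 7.2] related this question to a uniform kind of orthogonality of the laws $P_\theta$. They pointed out that the classical results on product measures, such as those of Kakutani [6] and Shepp [14], give only pairwise orthogonality, and that the gap can be hard to bridge. Their Theorem 7.7 establishes Doob's conclusion for the model $Y_i=\alpha+\beta x_i+\epsilon_i$ under two assumptions. The unknown error density is symmetric, and is continuous and positive at 0. The design satisfies their Assumption A: for some $\eta>0$, each of $x_i>\eta$ and $x_i<-\eta$ occurs infinitely often.

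Several other results bear on the problem. Mauldin, Preiss and von Weizsäcker [11] study families for which *all* orthogonal pairs of priors give orthogonal mixtures. Kovtun, Yashin and Akushevich [7] derive Doob's conclusion from pairwise orthogonality for finite-valued observations whose probabilities are linear in a finite dimensional parameter. In nonlinear regression, Wu [16] proves consistency of least squares from a pairwise condition when the parameter space is finite, and under further assumptions when it is compact. For random designs, see Sun and Fong [15].

In linear regression with covariates $x_i\in\mathbb R^p$, the natural design condition is

$$
\text{(D)}\qquad \lambda_{\min}\Big(\sum_{i=1}^n(x_i-\bar x_n)(x_i-\bar x_n)^T\Big)\to\infty .
$$

Under (D), the least squares slopes are strongly consistent if the errors have finite variance (Lai, Robbins and Wei [9]). With infinite variance, least squares needs more of the design (Jin and Chen [5]).

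Section 2 collects definitions and known tools. Section 3 contains the general criterion. Pairwise orthogonality implies Doob's conclusion provided that each infinite compact set of parameters has *some* two nonempty relatively open subsets that can be told apart from arbitrarily late observations. No rate, entropy bound or domination is required.

Section 4 improves Theorem 7.7 of [2] in two steps. Theorem 4.1 shows that (D) is necessary and sufficient for Doob's conclusion to hold for all priors, with no assumption at all on the error law. Theorem 4.4 drops the design condition and decides the question for each prior separately, under a mild condition on the error density. We also obtain the exact design conditions for nonregular errors and for errors with atoms. Both are weaker than (D).

Section 5 shows that for product priors, including the flat prior on the coefficients, there are no exceptional values of the coefficients. We do not identify the exceptional null set of error densities. Consistency at a specified density, under stronger conditions on the design and the prior, is treated by Amewou-Atisso et al. [1]. Section 6 shows that pairwise orthogonality alone is insufficient even with one coefficient and a known error density from the class considered in [2].

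## 2. Preliminaries

Throughout, $\Theta$ is a Borel subset of a Polish space, with a metric $d\le1$, and the observations take values in a Polish space $\mathcal Y$. Spaces of probability measures carry the weak topology. Given $\theta$, the $Y_i$ are independent with laws $P_{i,\theta}$ that are Borel in $\theta$. We write $P_\theta^{>m}$ for the law of $(Y_i)_{i>m}$, and $P_\nu^{>m}=\int P_\theta^{>m}\,\nu(d\theta)$. A set of parameters is *pairwise orthogonal* if $P_\theta\perp P_{\theta'}$ for any two distinct members.

The affinity and the Hellinger distance are given by $\operatorname{Aff}(f,g)=\int\sqrt{fg}$ and $H^2=2-2\operatorname{Aff}$. The function $H^2$ is jointly convex. Two product measures are orthogonal if and only if the product of the affinities of their factors is zero [6].

**Definition 2.1.** A prior $\Pi$ is a *Doob prior* if its posterior is consistent at $\Pi$-almost every $\theta$. A Borel set of parameters has the *Doob property* if every prior on it is a Doob prior.

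The first lemma is standard; compare [2, Proposition 7.4].

**Lemma 2.2.** *The following are equivalent, where $T$ denotes a Borel map from $\mathcal Y^\infty$ to $\Theta$.*

1. *$\Pi$ is a Doob prior.*
2. *For some $T$, $P_\theta(T=\theta)=1$ for $\Pi$-almost every $\theta$.*
3. *$\inf_T\int E_\theta\, d(T,\theta)\,\Pi(d\theta)=0$.*

*Proof.* By martingale convergence, the posterior converges almost surely to the conditional law of $\theta$ given the whole sequence. This law is almost surely the point mass at $\theta$ exactly when (2) holds. Clearly (2) implies (3). Under (3), maps $T_k$ with summable risks converge almost surely to $\theta$, and their limit satisfies (2). □

By (2), every Doob prior is carried by a pairwise orthogonal Borel set. Also, being a Doob prior is unaffected by a one-to-one Borel reparametrization, since such a map has a Borel image and a Borel inverse. In particular, it does not matter whether densities carry the weak or the $L_1$ topology.

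**Definition 2.3.** Nonempty Borel sets $A,B\subset\Theta$ are *tail separated* if $P_\nu^{>m}\perp P_{\nu'}^{>m}$ for all $m\ge0$ and all probabilities $\nu$ on $A$ and $\nu'$ on $B$. A compact set *splits* if it has two nonempty relatively open subsets that are tail separated. A nonempty compact set is *regular* if every map $\theta\mapsto P_{i,\theta}$ is continuous on it.

Tail separated sets are disjoint. Sets $A$ and $B$ are tail separated if some tail event has probability 0 throughout $A$ and probability 1 throughout $B$. Another sufficient condition comes from Le Cam's product inequality [10, Chapter 16]; compare [2, Lemma 3.6].

**Lemma 2.4.** *Let $P_{i,\theta}$, $\theta\in A\cup B$, have jointly measurable densities $f_{i,\theta}$. Suppose that for all probabilities $\nu$ on $A$ and $\nu'$ on $B$,*

$$
H\Big(\int f_{i,\theta}\,\nu(d\theta),\int f_{i,\theta}\,\nu'(d\theta)\Big)\ge\rho_i\ge0,
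$$

*where $\sum\rho_i^2=\infty$. Then $A$ and $B$ are tail separated.*

*Proof.* Under $P_\nu^{>m}$, the conditional density of $Y_n$ given $Y_{m+1},\ldots,Y_{n-1}$ is a mixture of the $f_{n,\theta}$ over $A$. The same holds for $\nu'$ and $B$. Integrating out the last coordinate repeatedly bounds the affinity of the two laws of $(Y_{m+1},\ldots,Y_n)$ by $\prod_{m<i\le n}(1-\rho_i^2/2)$, which tends to 0. □

The next lemma is a version of the testing theorem of Kraft and Le Cam [8].

**Lemma 2.5.** *Let $A$ and $B$ be regular sets and fix $m\geq0$. Suppose that $P_\nu^{>m}\perp P_{\nu'}^{>m}$ for all $\nu$ on $A$ and $\nu'$ on $B$. For every $\eta>0$ there are $n>m$ and a continuous test $\phi(Y_{m+1},\ldots,Y_n)\in[0,1]$ with $E_\theta\phi\le\eta$ on $A$ and $E_\theta(1-\phi)\le\eta$ on $B$.*

*Proof.* Let $\phi$ range over the convex set of all continuous tests of this form, with $n$ arbitrary, and put

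$$
\Gamma(\phi;\nu,\nu')=\int E_\theta\phi\,\nu(d\theta)+\int E_\theta(1-\phi)\,\nu'(d\theta).
$$

This function is affine in $\phi$. It is affine and continuous in $(\nu,\nu')$, which ranges over a compact convex set. Under these conditions the minimax theorem [4] gives $\inf_\phi\max_{\nu,\nu'}\Gamma=\max_{\nu,\nu'}\inf_\phi\Gamma$. The right side is zero, because the indicator of a separating event can be approximated by such tests in $L_1(P_\nu^{>m}+P_{\nu'}^{>m})$. Now take $\nu$ and $\nu'$ to be point masses on the left side. □

## 3. A criterion for Doob's theorem

**Theorem 3.1.** *Suppose that*

1. *$\Theta$ is pairwise orthogonal, and*
2. *every infinite regular subset of $\Theta$ splits.*

*Then $\Theta$ has the Doob property. Conversely, if for each $i$ the laws $P_{i,\theta}$, $\theta\in\Theta$, are mutually absolutely continuous, then the Doob property implies* (1) *and* (2).

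The proof goes through uniform estimation on a regular set $K$. A *rule* $\tau$ consists of finitely many points $t_j\in K$ and continuous functions $q_j(Y_1,\ldots,Y_n)\ge0$ with sum 1, for some finite $n$. It reports $t_j$ with probability $q_j$. Its risk

$$
R(\theta,\tau)=\sum_j d(\theta,t_j)\,E_\theta q_j
$$

is continuous on $K$ and lies in $[0,1]$. For nonempty compact $V\subset K$, let

$$
r(V)=\inf_\tau\max_{\theta\in V}R(\theta,\tau).
$$

**Proposition 3.2.** *Under conditions* (1) *and* (2) *of Theorem 3.1, $r(K)=0$ for every regular set $K$.*

*Proof.* Suppose that $r(K)=\rho>0$. Let $\mathcal C$ be the class of nonempty compact $V\subset K$ with $r(V)=\rho$.

The intersection $W$ of a chain in $\mathcal C$ is nonempty and compact. If $r(W)<\rho$, then $W$ lies in a relatively open set $\{R(\cdot,\tau)<\rho'\}$ with $\rho'<\rho$. By compactness, so does some member of the chain, which is impossible. Hence $W\in\mathcal C$, and Zorn's lemma gives a minimal $V\in\mathcal C$. It has at least two points, since $r$ vanishes on singletons.

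If $V$ is finite, let $U_0$ consist of one of its points and let $U_1=V\setminus U_0$. If $V$ is infinite, it splits. Shrinking the two sets involved, we then obtain nonempty relatively open $U_0,U_1\subset V$ with tail separated closures.

In either case $V\setminus U_0$ and $V\setminus U_1$ are nonempty proper compact subsets of $V$. By minimality there are rules $\tau_0,\tau_1$ and a number $\rho'<\rho$ such that

$$
R(\theta,\tau_j)\le\rho'\qquad\text{for }\theta\in V\setminus U_j,\quad j=0,1 .
$$

Fix $0<\eta<\rho-\rho'$. Lemma 2.5 gives a continuous test $\phi$ with $E_\theta\phi\le\eta$ on $U_0$ and $E_\theta(1-\phi)\le\eta$ on $U_1$. If $V$ is finite, we apply the lemma with $m=0$, using (1). If $V$ is infinite, we take $m$ so large that $\tau_0$ and $\tau_1$ use only $Y_1,\ldots,Y_m$.

Let $\tau$ be the rule that follows $\tau_0$ with probability $\phi$ and $\tau_1$ with probability $1-\phi$. For $\theta\in U_0$,

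$$
R(\theta,\tau)\le E_\theta\phi+R(\theta,\tau_1)\le\eta+\rho',
$$

and the same bound holds on $U_1$ by symmetry. Points of $V$ outside $U_0\cup U_1$ occur only if $V$ is infinite. At such a point, independence of the two blocks of observations gives

$$
R(\theta,\tau)=(E_\theta\phi)\,R(\theta,\tau_0)+(1-E_\theta\phi)\,R(\theta,\tau_1)\le\rho' .
$$

Thus $r(V)\le\rho'+\eta<\rho$, a contradiction. □

*Proof of Theorem 3.1.* Assume (1) and (2). Given $\Pi$ and $\eta>0$, Lusin's theorem for the map $\theta\mapsto(P_{i,\theta})_{i\ge1}$ gives a regular $K$ with $\Pi(K)>1-\eta$. By Proposition 3.2, some rule has risk at most $\eta$ on $K$, and hence Bayes risk at most $2\eta$. Reporting the point $t_j$ of this rule with the smallest posterior expected loss gives a nonrandomized estimator whose Bayes risk is no larger. So $\Pi$ is a Doob prior by Lemma 2.2.

For the converse, we show that any two disjoint nonempty Borel sets $A,B$ are tail separated, which implies both (1) and (2). Fix $m$, $\nu$ on $A$ and $\nu'$ on $B$. Take $T$ as in Lemma 2.2(2) for $\Pi=(\nu+\nu')/2$. Let $\mu$ be the law of $(Y_1,\ldots,Y_m)$ under one fixed parameter. Then $\mu\times P_\theta^{>m}$ is equivalent to $P_\theta$ for every $\theta$. By Fubini's theorem there is $y\in\mathcal Y^m$ such that $P_\theta^{>m}\{T(y,\cdot)=\theta\}=1$ for $\Pi$-almost every $\theta$. The event $\{T(y,\cdot)\in A\}$ separates $P_\nu^{>m}$ from $P_{\nu'}^{>m}$. □

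**Remark 3.1.** Independence cannot be dropped. Let $\theta\in\mathbb R^2$, let $U$ be uniform on the unit circle, and let every $Y_i$ be the same unordered pair $\{\theta,\theta+U\}$. The event $\{\theta\in Y_1\}$ separates $P_\theta$ from every other law in the model. An infinite compact set contains two distinct points whose distance is not 1, and small neighborhoods of these are tail separated. Yet under a standard normal prior, the posterior charges both points of $Y_1$ and never changes after the first observation.

## 4. Linear regression

### 4.1. Results

Let $x_1,x_2,\ldots\in\mathbb R^p$ be fixed, and let $\mathcal M$ be the set of all probability measures on $\mathbb R$. The model is

$$
Y_i=x_i^T\beta+\epsilon_i,\qquad \epsilon_i\ \text{i.i.d. }F,\qquad\theta=(\beta,F)\in\mathbb R^p\times\mathcal M .\tag{4.1}
$$

The intercept is absorbed in $F$. Every nonempty compact set of parameters is regular.

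**Theorem 4.1.** *The space $\mathbb R^p\times\mathcal M$ has the Doob property if and only if* (D) *holds. If* (D) *fails, some two-point prior with normal errors of variance 1 is not a Doob prior.*

**Corollary 4.2.** *Consider the model $Y_i=\alpha+x_i^T\beta+\epsilon_i$, with error law in a Borel class $\mathcal F\subset\mathcal M$ that contains no two distinct translates of the same law. Under* (D), *every prior for $(\alpha,\beta,F)$ is a Doob prior. If $N(0,1)\in\mathcal F$, then* (D) *is also necessary for this conclusion.*

*Proof.* The map from $(\alpha,\beta,F)$ to $\beta$ and the law of $\alpha+\epsilon_1$ is continuous and one-to-one. □

For example, $\mathcal F$ may be the class of all symmetric laws. For $p=1$, condition (D) reads $\sum_{i\le n}(x_i-\bar x_n)^2\to\infty$, which follows from Assumption A. So Corollary 4.2 contains Theorem 7.7 of [2]. It also covers designs such as $x_i=i$ and $x_i=i^{-1/2}$, which violate Assumption A.

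To treat arbitrary designs, put $h_F(t)=H(f,f(\cdot-t))$ when $F$ has a density $f$. This function is even and tends to 0 as $t\to0$.

**Definition 4.3.** A law $F$ is *tame* if it has a density and there are $\delta\in(0,1)$ and $t_0>0$ such that

$$
h_F(s)\le\tfrac12h_F(t)\qquad\text{whenever }0\le t\le t_0\text{ and }|s|\le\delta t .
$$

This is a condition of positive increase, as in the theory of regular variation. It holds whenever $h_F(t)$ is comparable to $t^a\{\log(1/t)\}^b$ as $t\downarrow0$, with $a>0$. The constants may depend on $F$.

**Theorem 4.4.** *Let the design in* (4.1) *be arbitrary, and let $\Pi$ be a prior under which $F$ is almost surely tame. Then $\Pi$ is a Doob prior if and only if it is carried by a pairwise orthogonal Borel set.*

For $0<\kappa\le2$, let $\mathcal M_\kappa$ consist of the laws with a density for which $h_F^2(t)/t^\kappa$ is bounded away from 0 and $\infty$ as $t\downarrow0$. Densities with finite Fisher information belong to $\mathcal M_2$. Uniform densities belong to $\mathcal M_1$, and gamma densities with shape $\kappa<2$ belong to $\mathcal M_\kappa$. Let $\mathcal M_0$ consist of the laws with at least one atom. This class carries every Dirichlet process prior.

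**Corollary 4.5.** *For $0\le\kappa\le2$, the space $\mathbb R^p\times\mathcal M_\kappa$ has the Doob property if and only if*

$$
\sum_i|x_i^Tb-c|^\kappa=\infty\qquad\text{for all }b\ne0\text{ and }c\in\mathbb R,\tag{4.2}
$$

*with the convention $0^0=0$.*

Thus the design $x_i=1/i$ suffices for unknown errors in $\mathcal M_1$, although it fails for normal errors.

### 4.2. Compact sets that do not split

We symmetrize the errors by taking differences of observations, a familiar device in slope estimation [13]. The first lemma supplies enough independent differences.

**Lemma 4.6.** *Suppose that $\sum_i(u_i-c)^2=\infty$ for every $c$. Then $\min_c\sum_{m<i\le n}(u_i-c)^2\to\infty$ as $n\to\infty$, for every $m$. Moreover, there are disjoint pairs $\{i_k,j_k\}$ with $\sum_k(u_{i_k}-u_{j_k})^2=\infty$.*

*Proof.* The minima are nondecreasing in $n$. If they were bounded, the minimizers would be bounded too, and a limit point $c$ would satisfy $\sum_i(u_i-c)^2<\infty$. This proves the first claim.

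We can therefore cut the positive integers into consecutive blocks of even size, each with centered sum of squares at least 1. For a uniformly random pairing of a block of size $N$ and mean $\bar u$, the expected sum of squared differences is

$$
\frac1{N-1}\sum_{i<j}(u_i-u_j)^2=\frac N{N-1}\sum_i(u_i-\bar u)^2\ge1 .
$$

In each block, choose a pairing that attains at least this value. □

The quadratic form at $b$ of the matrix in (D) is $\min_c\sum_{i\le n}(x_i^Tb-c)^2$. Lemma 4.6 and Dini's theorem on the unit sphere show that (D) is equivalent to (4.2) with $\kappa=2$.

For a nonempty compact $V\subset\mathbb R^p\times\mathcal M$, let $L$ be the linear span of $\{\beta'-\beta:\theta,\theta'\in V\}$. For a linear functional $\ell$ on $L$, put

$$
s(\ell)=\max_{\theta,\theta'\in V}\ell(\beta'-\beta).
$$

Expanding $b$ in a fixed basis of $L$ made of such differences gives a constant $C>0$, depending only on $V$, with

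$$
|\ell(b)|\le C|b|\,s(\ell)\qquad\text{for all }\ell\text{ and all }b\in L .\tag{4.3}
$$

**Lemma 4.7.** *Let $\ell_k$ be linear functionals on $L$, let $\omega_k\ge0$ be weights with $\sum\omega_k=\infty$, and let $\eta>0$. There are nonempty relatively open sets $U_0,U_1\subset V$, an index set $I$ with $\sum_{k\in I}\omega_k=\infty$, and points $\theta_{kj}=(\beta_{kj},F_{kj})\in U_j$ such that, for $k\in I$ and $j=0,1$,*

$$
\ell_k(\beta_{k1}-\beta_{k0})=s(\ell_k),\qquad|\ell_k(\beta-\beta_{kj})|\le\eta\,s(\ell_k)\quad\text{for all }\theta\in U_j .
$$

*Proof.* Cover $V$ by finitely many relatively open sets, on each of which $\beta$ varies by at most $\eta/C$. For each $k$, choose two points attaining $s(\ell_k)$ and members of the cover containing them. Some ordered pair of members is chosen for a set of indices of infinite total weight. The inequality follows from (4.3). □

The next result reduces everything to a known error law and a design that tends to zero.

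**Proposition 4.8.** *Suppose that $V$ does not split, and fix $(\beta_*,F_*)\in V$. There is a linear functional $c$ on $L$ such that $z_i(b)=x_i^Tb-c(b)$ satisfies $\sum_iz_i(b)^2<\infty$ for every $b\in L$. For every $\theta\in V$, the variables $\epsilon_i^*=\epsilon_i+c(\beta-\beta_*)$ have law $F_*$. Consequently $\beta$ determines $\theta$ on $V$, and*

$$
Y_i-x_i^T\beta_*=z_i(\beta-\beta_*)+\epsilon_i^*,\qquad\epsilon_i^*\ \text{i.i.d. }F_* .\tag{4.4}
$$

*Proof.* Suppose first that some $b\in L$ has $\sum_i(x_i^Tb-c)^2=\infty$ for every real $c$. Take the pairs given by Lemma 4.6 for $u_i=x_i^Tb$. Put

$$
\ell_k(v)=(x_{i_k}-x_{j_k})^Tv,\qquad a_k=\min\{s(\ell_k)/4,\,1\}.
$$

By (4.3), $\sum s(\ell_k)^2=\infty$, and hence $\sum a_k^2=\infty$. Apply Lemma 4.7 with weights $a_k^2$ and $\eta=1/4$. For $k\in I$, the variables

$$
Z_k=Y_{i_k}-Y_{j_k}-\tfrac12\ell_k(\beta_{k0}+\beta_{k1})=\mu_k(\theta)+\epsilon_{i_k}-\epsilon_{j_k}
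$$

are independent. Their centers satisfy $\mu_k(\theta)\ge a_k$ on $U_1$ and $\mu_k(\theta)\le-a_k$ on $U_0$.

For every $F$, the function $g_F(t)=E\arctan(t+\epsilon_1-\epsilon_2)$ is odd and has a continuous positive derivative. So it is increasing, and $g_F(t)\ge\lambda_Ft$ on $[0,1]$ for some $\lambda_F>0$. Define

$$
S_n=\sum_{k\in I,\,k\le n}a_k\arctan Z_k,\qquad A_n=\sum_{k\in I,\,k\le n}a_k^2 .
$$

Then $E_\theta S_n\ge\lambda_FA_n$ on $U_1$ and $E_\theta S_n\le-\lambda_FA_n$ on $U_0$. Since $A_n\to\infty$ and $\sum_{k\in I}a_k^2/(1+A_k)^2\le1$, Kolmogorov's strong law gives $(S_n-E_\theta S_n)/A_n\to0$ almost surely. The tail event $\{S_n\to+\infty\}$ thus has probability 1 on $U_1$ and 0 on $U_0$. So $V$ splits, contrary to assumption.

Hence each $b\in L$ has a constant $c(b)$ with $\sum_i(x_i^Tb-c(b))^2<\infty$. Since $c(b)=\lim x_i^Tb$, the map $c$ is linear. Let $G_\theta$ be the law of $\epsilon_1+c(\beta-\beta_*)$ under $\theta$. For bounded Lipschitz $\psi$,

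$$
\frac1n\sum_{i\le n}\psi(Y_i-x_i^T\beta_*)\to\int\psi\,dG_\theta\qquad\text{a.s. }P_\theta .
$$

The limit is continuous in $\theta\in V$. If it were not constant, the sets where it lies below and above an intermediate value would split $V$. Therefore $G_\theta$ is constant on $V$, and its value at $(\beta_*,F_*)$ is $F_*$. □

### 4.3. Proofs of the results

*Proof of Theorem 4.1.* Assume (D). By Proposition 4.8, a nonempty compact set that does not split has $L=\{0\}$, and so is a single point. Thus every compact set with at least two points splits. For two-point sets this gives pairwise orthogonality, and Theorem 3.1 applies.

If (D) fails, take $b\ne0$ and $c$ with $\sum_i(x_i^Tb-c)^2<\infty$. The laws with parameters $(0,N(0,1))$ and $(b,N(-c,1))$ have affinity $\exp\{-\sum_i(x_i^Tb-c)^2/8\}>0$. The uniform prior on these two points is not a Doob prior. □

*Proof of Theorem 4.4.* Necessity was noted after Lemma 2.2. For sufficiency, let $\Theta$ be a pairwise orthogonal Borel set that carries $\Pi$ and on which $F$ is tame. By Theorem 3.1, it is enough to rule out an infinite compact $V\subset\Theta$ that does not split.

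For such a set we have (4.4). Put $h=h_{F_*}$ and $s_i=s(z_i)$, and let $\delta,t_0$ be the constants of Definition 4.3 for $F_*$. Since $L$ is finite dimensional, $s_i\to0$.

The values of $\beta$ on $V$ form an infinite bounded set, so they have arbitrarily small nonzero differences $b$. By (4.3), we can choose one with $|z_i(b)|\le\delta s_i$ and $h(z_i(b))\le1$ for all $i$. Orthogonality of the two corresponding laws gives

$$
\prod_i\{1-\tfrac12h^2(z_i(b))\}=0 .
$$

All factors are at least $1/2$, so $\sum_i h^2(z_i(b))=\infty$. Tameness then gives $\sum_ih^2(s_i)=\infty$.

Apply Lemma 4.7 to the $z_i$, with weights $h^2(s_i)$ and $\eta=\delta^2$. Remove from $I$ the finitely many indices with $s_i>t_0$. Let $f_{i,\theta}$ be the density of $Y_i$. For $i\in I$, equation (4.4) and two applications of tameness give

$$
H(f_{i,\theta_{i0}},f_{i,\theta_{i1}})=h(s_i),\qquad H(f_{i,\theta},f_{i,\theta_{ij}})\le\tfrac14h(s_i)\quad(\theta\in U_j).
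$$

By convexity of $H^2$, the inequality persists for mixtures over $U_j$. Lemma 2.4 applies with $\rho_i=h(s_i)/2$ on $I$ and $\rho_i=0$ elsewhere. So $V$ splits, a contradiction. □

*Proof of Corollary 4.5.* Assume (4.2) with $\kappa>0$. All laws in $\mathcal M_\kappa$ are tame, so we need only check pairwise orthogonality. If a two-point set splits, its two laws are orthogonal. Otherwise (4.4) holds, and the coefficients differ by some $b\ne0$. Then $z_i(b)\to0$ and $\sum_i|z_i(b)|^\kappa=\infty$. Hence $\sum_ih_{F_*}^2(z_i(b))=\infty$, and the laws are again orthogonal.

Now assume (4.2) with $\kappa=0$. Suppose that a compact $V\subset\mathbb R^p\times\mathcal M_0$ with at least two points does not split. Then $L\ne\{0\}$, so $s_i=s(z_i)$ is positive infinitely often, while $s_i\to0$. Apply Lemma 4.7 to the functionals $z_i$ with $s_i>0$, with unit weights and $\eta=1/4$. For an atom $a$ of $F_*$ and $i\in I$, consider the independent events

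$$
B_i=\{|Y_i-x_i^T\beta_*-z_i(\beta_{i0}-\beta_*)-a|\le s_i/4\}.
$$

By (4.4), $P_\theta(B_i)\ge F_*\{a\}$ on $U_0$. On $U_1$,

$$
P_\theta(B_i)\le F_*\{y:0<|y-a|\le2s_i\}\to0 .
$$

By the strong law, the tail event that the relative frequency of the $B_i$ along $I$ tends to zero has probability 0 on $U_0$ and 1 on $U_1$. This contradiction shows that every compact set with at least two points splits, and Theorem 3.1 applies.

Finally, suppose that the series in (4.2) converges for some $b\ne0$ and $c$. If $\kappa>0$, take any $F\in\mathcal M_\kappa$, and multiply $(b,c)$ by a small positive number so that $\sum_ih_F^2(x_i^Tb-c)<1$. If $\kappa=0$, let $F$ be an equal mixture of a point mass and $N(0,1)$. Let $F'$ be the translate of $F$ by $-c$. In both cases the laws with parameters $(0,F)$ and $(b,F')$ have positive affinity, so the Doob property fails. □

## 5. Flat priors and formal posteriors

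For product priors, translation equivariance in the manner of Pitman [12] removes the exceptional values of the coefficients.

Write $\gamma=(\alpha,\beta)$ and $v_i=(1,x_i)$, so that $Y_i=v_i^T\gamma+\epsilon_i$. Let $\mathcal F$ be a Borel set of densities with the $L_1$ metric, and fix a jointly measurable version of $(f,y)\mapsto f(y)$. For a probability $\Lambda$ on $\mathcal F$ and a measurable function $\pi\ge0$, the *formal posterior* is the measure

$$
\pi(\gamma)\prod_{i\le n}f(Y_i-v_i^T\gamma)\,d\gamma\,\Lambda(df),
$$

normalized whenever its mass is finite and positive.

**Theorem 5.1.** *Suppose that $\Theta=\mathbb R^{p+1}\times\mathcal F$ has the Doob property, as it does when* (D) *holds and $\mathcal F$ is the set of all symmetric densities. For every $\Lambda$ there is a set $\mathcal F_0$ with $\Lambda(\mathcal F_0)=1$ for which the following holds.*

*Let $f_0\in\mathcal F_0$ and let $\gamma_0\in\mathbb R^{p+1}$ be arbitrary. Let $\pi$ be bounded, and bounded away from zero near $\gamma_0$; it need not be integrable. Then, with $P_{(\gamma_0,f_0)}$ probability one, the formal posterior is defined for all large $n$ and converges to the point mass at $(\gamma_0,f_0)$.*

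*Proof.* Put

$$
J_n(A)=\int_A\prod_{i\le n}f(Y_i-v_i^T\gamma)\,d\gamma\,\Lambda(df).
$$

The Doob property implies identifiability, so some $p+1$ of the $v_i$ are linearly independent. Let $S\subset\{1,\ldots,n_0\}$ be their set of indices. Integrating $J_{n_0}(\Theta)$ over the observations outside $S$ gives $1/|\det(v_i)_{i\in S}|$. Hence $J_{n_0}(\Theta)<\infty$ for Lebesgue almost all data.

Consider the proper prior $\Pi=\pi_0(\gamma)\,d\gamma\,\Lambda(df)$, with $\pi_0$ the standard normal density. Put $W=1/\pi_0(\gamma)$, and let $m_n$ be the marginal density of $(Y_1,\ldots,Y_n)$. Under the joint law of parameter and data,

$$
J_n(A)/m_n=E\{W1_A(\theta)\mid Y_1,\ldots,Y_n\}.
$$

The variable $W$ is integrable on each event $\{J_{n_0}(\Theta)/m_{n_0}\le M\}$. These events depend only on $Y_1,\ldots,Y_{n_0}$ and increase to an event of probability one. By Lemma 2.2, $\theta$ is almost surely a function of the data. Martingale convergence on each of these events therefore gives

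$$
J_n(A)/m_n\to W1_A(\theta)\qquad\text{a.s.}\tag{5.1}
$$

Call $\theta$ *good* if, $P_\theta$-almost surely, every open neighborhood $U$ of $\theta$ satisfies $0<J_n(U)<\infty$ eventually and $J_n(U^c)/J_n(U)\to0$. Applying (5.1) to the members of a countable base and to their complements shows that $\Pi$-almost every $\theta$ is good.

Adding $v_i^Ta$ to every $Y_i$ translates the measure $J_n$ by $a$ in the coordinate $\gamma$. So whether $(\gamma,f)$ is good does not depend on $\gamma$. By Fubini's theorem, there is $\mathcal F_0$ with $\Lambda(\mathcal F_0)=1$ such that all of $\mathbb R^{p+1}\times\mathcal F_0$ is good.

Finally, let $\pi\le M$, and let $U$ be a neighborhood of $(\gamma_0,f_0)$ so small that $\pi\ge c>0$ on it. The normalizing constant lies between $cJ_n(U)$ and $MJ_n(\Theta)$. The posterior probability of $U^c$ is at most $(M/c)\,J_n(U^c)/J_n(U)$, which tends to 0. □

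In particular, under (D) and with any known error density, the flat prior gives a posterior that is consistent at every $(\alpha,\beta)$.

## 6. Example

Tameness cannot be omitted from Theorem 4.4. Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density and $\varphi=\varphi_1$. Total variation distance means the supremum of the differences in probability over events.

**Theorem 6.1.** *There are a bounded design $x_i\in\mathbb R$ and a continuous, positive, symmetric, unimodal density $f$ with the following property. The model $Y_i=\beta x_i+\epsilon_i$, $\beta\in\mathbb R$, with known error density $f$ is pairwise orthogonal, but the uniform distribution on $[0,1]$ is not a Doob prior.*

The density has a sequence of narrow peaks. Each peak helps to test between two specified values of $\beta$, but is lost when $\beta$ is averaged over a continuum. The next lemma proves the latter statement by the usual second moment method for mixtures.

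**Lemma 6.2.** *Let $g\ge\varphi/2$ be a finite mixture of centered normal densities. Put*

$$
t=n^{-3/5},\qquad\sigma=n^{-4/5},\qquad w=n^{-9/10},\tag{6.1}
$$

*and $g_n=(1-w)g+w\varphi_\sigma$. For every nonatomic probability $\nu$ on $[0,1]$, the total variation distance between $\int\prod_{i\le n}g_n(y_i-t\beta)\,\nu(d\beta)$ and $\prod_{i\le n}g(y_i)$ tends to 0.*

*Proof.* Let $p_\beta=(1-w)g+w\varphi_\sigma(\cdot-t\beta)$. By convexity of $H^2$,

$$
H^2(g_n(\cdot-t\beta),p_\beta)\le H^2(g(\cdot-t\beta),g)=O(t^2),
$$

uniformly in $\beta\in[0,1]$. Since $nt^2\to0$, we may replace $g_n(\cdot-t\beta)$ by $p_\beta$.

We have

$$
\varphi_\sigma(y-a)\varphi_\sigma(y-a')=\varphi_{\sqrt2\sigma}(a-a')\,\varphi_{\sigma/\sqrt2}\big(y-\tfrac{a+a'}2\big).
$$

The integral of the last factor against $1/g\le2/\varphi$ is bounded for $\sigma\le1$ and $a,a'\in[0,1]$. Since $w^2/\sigma=1/n$, it follows that

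$$
\int\frac{p_\beta p_{\beta'}}g=1-w^2+w^2\int\frac{\varphi_\sigma(y-t\beta)\varphi_\sigma(y-t\beta')}{g(y)}\,dy\le1+\frac Cn\,e^{-n^{2/5}(\beta-\beta')^2/4}.
$$

So the $\chi^2$ divergence of $\int\prod_i p_\beta(y_i)\,\nu(d\beta)$ from $\prod_i g(y_i)$ is at most

$$
\iint\exp\big\{Ce^{-n^{2/5}(\beta-\beta')^2/4}\big\}\,\nu(d\beta)\,\nu(d\beta')-1 .
$$

This tends to 0 by dominated convergence, because the diagonal is $\nu\times\nu$ null. □

*Proof of Theorem 6.1.* We choose integers $n_1,n_2,\ldots$ recursively. Let $t_k,\sigma_k,w_k$ be given by (6.1) with $n=n_k$. The $k$th block of the design consists of $n_k$ copies of $t_k$. Put $N_0=0$, $N_k=n_1+\cdots+n_k$, and

$$
f_0=\varphi,\qquad f_k=(1-w_k)f_{k-1}+w_k\varphi_{\sigma_k}.
$$

We always take $n_k$ large enough that

$$
w_k\le w_k/\sigma_k\le2^{-k-1},\qquad N_{k-1}w_k\le2^{-k-3}.\tag{6.2}
$$

Then every product of distinct factors $1-w_j$ is at least $1/2$, so $f_k\ge\varphi/2$.

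Let $\beta$ be uniform on $[0,1]$ and let $\xi=1\{\beta>1/2\}$. Let $e_k$ be the least probability of error in guessing $\xi$ from the first $k$ blocks when the error density is $f_k$. Thus $e_0=1/2$.

To choose $n_k$, first replace $f_k$ by $f_{k-1}$ in the first $k-1$ blocks. This changes the joint law of $\xi$ and the data by at most $N_{k-1}w_k\le2^{-k-3}$ in total variation. After the replacement, the conditional law of $\beta$ given $\xi$ and these $k-1$ blocks is absolutely continuous and does not depend on $n_k$. Apply Lemma 6.2 to this law, with $g=f_{k-1}$. By dominated convergence, for large $n_k$ the joint law is within a further $2^{-k-3}$ of one in which block $k$ is independent of $\xi$ and the earlier blocks. Fix such an $n_k$. Then $e_k\ge e_{k-1}-2^{-k-2}$, and so $e_k\ge1/4$ for all $k$.

The densities $f_k$ converge to

$$
f=c_0\varphi+\sum_{k\ge1}c_k\varphi_{\sigma_k},\qquad c_0=\prod_{j\ge1}(1-w_j),\quad c_k=w_k\prod_{j>k}(1-w_j)\in[w_k/2,w_k].
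$$

By (6.2), the series converges uniformly and $f\le\frac32\varphi(0)<1$. So $f$ is a continuous, positive, symmetric, unimodal density.

Replacing $f_k$ by $f$ in the first $k$ blocks changes the joint law by at most $N_k\sum_{j>k}w_j\le2^{-k-3}$. With errors from $f$, every guess of $\xi$ based on finitely many observations therefore fails with probability at least $1/8$. For a Doob prior, the least probability of error would tend to 0. Hence the uniform prior is not a Doob prior.

It remains to check pairwise orthogonality. Fix $b\ne0$. For large $k$ we have $t_k|b|\ge3\sigma_k$, so $|y|\le\sigma_k$ implies $|y-t_kb|\ge2\sigma_k$. Every component of $f$ decreases with $|y|$, so for these $y$,

$$
f(y)-f(y-t_kb)\ge\frac{c_k}{\sigma_k}\{\varphi(1)-\varphi(2)\}.
$$

Since $(\sqrt u-\sqrt v)^2\ge(u-v)^2/4$ for $u,v\in[0,1]$, integration over $|y|\le\sigma_k$ gives

$$
H^2(f,f(\cdot-t_kb))\ge c\,w_k^2/\sigma_k=c/n_k
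$$

for an absolute constant $c>0$. Hence $\sum_iH^2(f,f(\cdot-x_ib))=\infty$, and $P_\beta\perp P_{\beta+b}$ for every $\beta$. □
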